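\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp minimax bounds for quadratic functional estimation in inverse problems over arbitrary ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate $\sum_i\theta_i^2$ in a Gaussian sequence model with arbitrary
variances, when the signal lies in a compact ellipsoid with arbitrary weights.
An explicit minimisation problem in three variables determines the minimax
$L_p$ risk up to a factor $1+O(\log(2p)/p)$, and the minimax deviation at
confidence $1-2e^{-t}$ up to a factor $1+O(\log t/t)$. These bounds are
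nonasymptotic and their constants are absolute. The lower bounds hold for all
estimators, and the upper bounds are attained with corrected Pinsker weights.
For polynomial weights and variances we deduce exact constants as $p$ or $t$
grows, at first order and, for deviations, at second order. The boundary of the
parametric zone turns out to move with the confidence level. Finally, for the
quadratic risk, the constants conjectured by Butucea and Meziani are sharp for
super-smooth signals and are not sharp for smooth ones.
\end{abstract}

\noindent{\bf Mathematics Subject Classifications 2020:} 62G05, 62G20, 62C20, 60F10\\

\noindent{\bf Key Words:} ellipsoid, exact constant, inverse problem, large
deviations, minimax lower bound, Pinsker weights, quadratic functional, second
order risk.

\section{Introduction}

Suppose that the data are
\begin{equation}\label{model}
Y_i=\theta_i+\epsilon\sigma_i\xi_i,\qquad i=1,2,\dots,
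\end{equation}
where the $\xi_i$ are independent standard Gaussian variables and
$\epsilon,\sigma_i>0$ are known. The quantity of interest is
$Q(\theta)=\sum_i\theta_i^2$, and the signal lies in
\[
\Sigma=\Big\{\theta:\ \sum_i a_i^2\theta_i^2\le L\Big\},\qquad 0<a_1\le a_2\le\cdots .
\]
We only assume that $a_i\to\infty$ or that there are finitely many coordinates.
Model \eqref{model} is a linear inverse problem in white noise, written in the
singular basis of an operator with singular values $1/\sigma_i$. For $p\ge1$ and
$t\ge2$, the minimax $L_p$ risk and the minimax deviation are
\begin{align*}
\R_p&=\inf_{\widehat Q}\sup_{\theta\in\Sigma}\big(E_\theta|\widehat Q-Q(\theta)|^p\big)^{1/p},\\
\D_t&=\inf\Big\{z\ge0:\ \sup_{\theta\in\Sigma}P_\theta\big(|\widehat Q-Q(\theta)|>z\big)\le2e^{-t}
\text{ for some }\widehat Q\Big\}.
\end{align*}
Randomised estimators are allowed throughout.

\bigskip

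Our starting point is the main theorem of Butucea and Meziani~\cite{BM}, which
concerns $p=2$, $a_i=i^\alpha$ and $\sigma_i=i^\gamma$, with $\alpha>0$ and
$\gamma\ge0$. Put
\[
\nu=\frac{4\alpha}{4\alpha+4\gamma+1},\quad
J=\int_0^1x^{4\gamma}(1-x^{2\alpha})^2dx,\quad
C(\alpha,\gamma,L)=\Big(\frac{L^2}{1-\nu}\Big)^{1-\nu}\Big(\frac{2J}{\nu}\Big)^{\nu}.
\]
Their estimator has Pinsker weights. Its maximal quadratic risk is equivalent to
$C(\alpha,\gamma,L)\epsilon^{4\nu}$ when $\alpha<\gamma+1/4$. When
$\alpha>\gamma+1/4$, the same holds after subtracting the efficient variance
$V(\theta)=4\epsilon^2\sum_i\sigma_i^2\theta_i^2$. They give a second order bound
for exponential $a_i$ as well. They prove no lower bounds, and conjecture that
their constants are sharp. Kroll~\cite{Kroll} later obtained the optimal rates,
up to constants, for general sequences satisfying balance conditions and for a
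partially unknown operator.

In the direct problem, rates were found by Fan~\cite{Fan}. Donoho and
Nussbaum~\cite{DN} constructed an estimator that is asymptotically minimax among
quadratic rules and rate optimal among all rules. Cai and Low~\cite{CL} showed
that quadratic rules can miss the rate on classes that are not quadratically
convex. Exact constants are known in two neighbouring problems, for particular
sequences: adaptive estimation (Klemel\"a~\cite{Kl}) and signal detection
(Ingster, Sapatinas and Suslina~\cite{ISS}, Ji and Nussbaum~\cite{JiN}). For
general theories of minimax deviations, see Puhalskii and Spokoiny~\cite{PS} and
Ma, Verchand and Samworth~\cite{MVS}.

More is known for linear functionals. Donoho~\cite{Do} proved that, on any convex
class, affine estimators attain the minimax deviation up to a universal factor
which tends to one with the confidence level. Juditsky and Nemirovski~\cite{JN}
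constructed estimators of linear and quadratic forms by optimising Chernoff
bounds. They proved near-optimality of this kind for linear forms, and compared
their bounds for quadratic forms with numerically computed lower bounds.

\bigskip

In this paper we prove the analogue of Donoho's theorem for $Q$, for every
$(a_i)$, $(\sigma_i)$, $L$ and $\epsilon$, and for both moments and deviations.
The upper bound follows the Chernoff method of \cite{JN}, which we reduce to three
parameters. The main contribution is the matching lower bound. It uses three
classical devices: reduction to a test (Donoho and Liu~\cite{DL}), Gaussian priors
(Pinsker~\cite{Pi}), and tilting of both hypotheses to a common law (Shannon,
Gallager and Berlekamp~\cite{SGB}). The Lagrange multipliers of the upper bound
turn out to define a point and a noncentred Gaussian prior whose tilted laws
coincide exactly. A dimension-free small ball inequality then replaces the
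limit theorems, so the sequences need no regularity.

For fixed $p$, in particular $p=2$, our general theorem determines the risk only
up to an absolute factor, which we do not evaluate. The estimators are not
adaptive.

Section~\ref{proc} contains the estimator, the general theorem and its
consequences. The proofs are in Section~\ref{proofs}, and two lemmas are proved
in the Appendix.

\section{Estimation procedure and results}\label{proc}

Put $q_i=\epsilon^2\sigma_i^2$. For a triple $\pi=(\kappa,s_0,s_1)$ of positive
numbers, write
\[
s=s_0+s_1,\qquad x_0=2/s_0,\qquad x_1=2/s_1,\qquad g_i=q_i(1-\kappa a_i^2)_+ .
\]
Only finitely many $g_i$ are nonzero. We call $\pi$ \emph{admissible} if
\begin{equation}\label{adm}
\kappa\ \ge\ \kappa_*(s):=\max_i\frac{sq_i}{a_i^2(1+sq_i)}.
\end{equation}
Note that $\kappa_*(s)\to0$ as $s\to0$, and that \eqref{adm} is equivalent to
\begin{equation}\label{adm2}
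sg_i<1\quad\text{and}\quad f_i:=\frac{g_i}{1-sg_i}\le q_i\qquad\text{for all }i.
\end{equation}
For an admissible $\pi$ and a real number $d$, our estimator is
\begin{equation}\label{est}
\widetilde Q=\sum_ih_iY_i^2-m_0+d,\qquad
h_i=\frac{(1-\kappa a_i^2)_+}{1-s_1g_i},
\end{equation}
where $m_0=-s_0^{-1}\sum_i\log(1-s_0q_ih_i)$. The numerator of $h_i$ is the weight
used in \cite{BM}, and $0\le h_i\le1$ by \eqref{adm2}. For $t_0,t_1\ge0$ define
\begin{align}
b(\pi)&=\kappa L+\sum_i\psi(g_i),\qquad
\psi(g)=\int_0^g\frac{sy\,dy}{(1-sy)(1-s_1y)},\label{b}\\
\omega(t_0,t_1)&=\inf_{\pi\text{ admissible}}\{b(\pi)+t_0x_0+t_1x_1\},\label{omega}\\
\Omega_p&=\sup_{t_0,t_1\ge0}\frac{\omega(t_0,t_1)}{e^{t_0/p}+e^{t_1/p}}.\nonumber
\end{align}

\begin{theorem}\label{main}
There is an absolute constant $K$ such that, for all $(a_i)$, $(\sigma_i)$, $L$
and $\epsilon$, all $p\ge1$ and all $t\ge2$,
\begin{align}
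(2p)^{-K/p}\,\Omega_p\ \le\ &\R_p\ \le\ 2^{1/p}\,\Omega_p,\label{mainp}\\
\Big(1-K\frac{\log t}{t}\Big)\frac{\omega(t,t)}2\ \le\ &\D_t\ \le\ \frac{\omega(t,t)}2.\label{maint}
\end{align}
The upper bounds remain true if only the estimators \eqref{est} are allowed.
\end{theorem}

Thus the estimators \eqref{est} are sharp minimax among all estimators as
$p\to\infty$ or $t\to\infty$, however slowly, and uniformly over all the problems
considered. The choice of $\pi$ and $d$ is given in Step~2 of the proof.

The order of the remainder in \eqref{maint} cannot be improved. Take a single
coordinate with $a_1=\sigma_1=L=1$. Projecting $Y_1$ on $[-1,1]$ and squaring gives
$\D_t\le2\epsilon z_t$, where $P(\xi_1>z_t)=e^{-t}$. By \eqref{sand} below,
$\omega(t,t)/2\ge2\epsilon\sqrt{2t}\,(1+o(1))$ as $\epsilon\to0$. Finally,
$1-z_t/\sqrt{2t}\sim\log t/(4t)$.

To evaluate $\omega$, we introduce
\[
\rho_1(t)=\inf_{\kappa>0}\Big\{\frac{\kappa L}2+2\Big(t\sum_ig_i^2\Big)^{1/2}\Big\},\qquad
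\rho_2(t)=\inf_{s>0}\Big\{\frac{\kappa_*(s)L}2+\frac{4t}s\Big\}.
\]
Lemma~\ref{lsand} shows that, if $2\sqrt t=\sqrt{t_0}+\sqrt{t_1}$, then
\begin{equation}\label{sand}
\max\{\rho_1(t),\rho_2(t)\}\le\tfrac12\,\omega(t_0,t_1)\le\rho_1(t)+\rho_2(t).
\end{equation}

We shall also study second order terms. The quantity considered in \cite{BM}
leads to
\[
\R^{(2)}=\inf_{\widehat Q}\sup_{\theta\in\Sigma}\big\{E_\theta(\widehat Q-Q(\theta))^2-V(\theta)\big\}.
\]
Its counterpart for deviations, $\D_t^{(2)}$, is defined like $\D_t$, with the event
$|\widehat Q-Q(\theta)|>\sqrt{2tV(\theta)}+z$.

\bigskip

We begin with smooth signals. Put $\zeta=\alpha/\max(\alpha,\gamma)$,
$\nu_1=\nu/2$, $\nu_2=\zeta/(1+\zeta)$ and, with $0^0=1$,
\begin{align*}
\varphi_1(t)&=\Big(\frac{C(\alpha,\gamma,L)}{(4(1-\nu))^{1-\nu}}\Big)^{1/2}
\Big(\frac{2t\epsilon^4}{\nu}\Big)^{\nu_1},\\
\varphi_2(t)&=\frac{1+\zeta}2\,(1-\zeta)^{\frac{1-\zeta}{1+\zeta}}\,L^{\frac1{1+\zeta}}\,(8t\epsilon^2)^{\nu_2},\\
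t_\epsilon&=\begin{cases}\epsilon^{-2/(2\alpha+2\gamma+1)},&\alpha\le\gamma,\\
\epsilon^{-2(4\gamma+1-4\alpha)/(4\gamma+1)},&\alpha>\gamma.\end{cases}
\end{align*}

\begin{theorem}\label{smooth}
Let $a_i=i^\alpha$ and $\sigma_i=i^\gamma$, with $\alpha>0$ and $\gamma\ge0$. Let
$\epsilon\to0$ and $t\to\infty$ with $\epsilon^2t\to0$.
\begin{itemize}
\item[(i)] Suppose that $t/t_\epsilon\to0$ and $j=1$, or that
$t/t_\epsilon\to\infty$ and $j=2$. Then
\[
\D_t\sim\varphi_j(t)\qquad\text{and, for }p=t,\qquad\R_p\sim\varphi_j(\nu_jp/e).
\]
\item[(ii)] If $t=o(\epsilon^{-2/(2\alpha+2\gamma+1)})$, then
$\D^{(2)}_t\sim\varphi_1(t)$.
\item[(iii)] The quantity $4^{\nu-1}C(\alpha,\gamma,L)\epsilon^{4\nu}(1+o(1))$ is
an upper bound for $\R_2^2$ when $\alpha<\gamma+1/4$, and for $\R^{(2)}$ when
$\alpha>\gamma+1/4$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) are two-sided counterparts of the two statements in the main
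theorem of \cite{BM}. For $\alpha\ge\gamma$, $\varphi_2(t)=\epsilon\sqrt{8Lt}$ is
the parametric deviation. If $t=\epsilon^{-2c}$ with $0<c<1$, the boundary of the
parametric zone is $\alpha=\max\{\gamma,(1-c)(\gamma+1/4)\}$. So it moves from
$\gamma+1/4$ down to $\gamma$ as the confidence increases. For $\alpha<\gamma$ a
third rate, $(\epsilon^2t)^{\alpha/(\alpha+\gamma)}$, appears. When
$t\asymp t_\epsilon$, Theorem~\ref{main} still provides an exact equivalent.

Part (iii) shows that $C(\alpha,\gamma,L)$ is not the minimax constant for the
quadratic risk, at first or at second order. This part is elementary. It only
requires centring the bias by an additive constant, as in the inhomogeneous
quadratic rules of \cite{DN}.

\bigskip

We turn to super-smooth signals.

\begin{theorem}\label{super}
Let $a_i=\exp(\beta i^r)$ and $\sigma_i=i^\gamma$, with $\beta,r>0$ and
$\gamma\ge0$. Put
\[
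W=\Big(\frac{\log(1/\epsilon)}\beta\Big)^{1/r},\qquad
v_\epsilon=\frac{2\epsilon^4W^{4\gamma+1}}{4\gamma+1}.
\]
Let $\epsilon\to0$ and $t\to\infty$ with $\epsilon^2t\to0$. Then
$\D_t\sim\epsilon\sqrt{8Lt}\,\max_i(\sigma_i/a_i)$ and $\R^{(2)}\sim v_\epsilon$.
If moreover $t=o(W)$, then $\D_t^{(2)}\sim\sqrt{2tv_\epsilon}$.
\end{theorem}

The statement on $\R^{(2)}$ proves the conjecture of \cite{BM} for super-smooth
signals. Our last result concerns severely ill-posed problems, including the case
$\sigma_i=e^{i^2}$ singled out in \cite{BM}.

\begin{theorem}\label{severe}
If $\sigma_{i+1}\ge\lambda\sigma_i$ for all $i$, with $\lambda>1$, then
$\D_t=\rho_2(t)(1+O(t^{-1/3}))$. The implied constant depends only on $\lambda$.
\end{theorem}

\section{Proofs}\label{proofs}

We write $X_i=Y_i/\sqrt{q_i}$ and $\mu_i=\theta_i/\sqrt{q_i}$, so that
$X_i\sim N(\mu_i,1)$.

\begin{proof}[Proof of Theorem~\ref{main}]
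By its definition, $\omega$ is nondecreasing in each argument, and
$\omega(ct_0,ct_1)\ge c\,\omega(t_0,t_1)$ for $0\le c\le1$. Taking
$\kappa=a_1^{-2}$ and $s_0,s_1\to\infty$ gives $\omega\le L/a_1^2$. Together with
\eqref{sand}, this shows that $0<\Omega_p<\infty$.

\medskip\noindent\emph{Step 1: Laplace transforms.}
For an admissible $\pi$, put $k_i=q_ih_i=g_i/(1-s_1g_i)$, $T=\sum_ik_iX_i^2$ and
\[
A_i=\frac1{1-s_0k_i}=\frac{1-s_1g_i}{1-sg_i},\qquad
B_i=\frac1{1+s_1k_i}=1-s_1g_i .
\]
Then $k_iA_i=f_i$, $k_iB_i=g_i$ and $m_0=s_0^{-1}\sum_i\log A_i$. Let
$m_1=-s_1^{-1}\sum_i\log B_i$. Differentiation in $g_i$ shows that
\begin{equation}\label{psi}
\psi(g_i)=\frac{\log A_i}{s_0}+\frac{\log B_i}{s_1}
=-\frac{x_0}2\log\Big(1-\frac{2k_i}{x_0}\Big)-\frac{x_1}2\log\Big(1+\frac{2k_i}{x_1}\Big).
\end{equation}
Hence $m_0\ge m_1$ and $b=\kappa L+m_0-m_1$. The Laplace transform of a squared
Gaussian variable gives
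\begin{equation}\label{lap}
E_\theta e^{T/x_0}=e^{(m_0+\sum_if_i\mu_i^2)/x_0},\qquad
E_\theta e^{-T/x_1}=e^{-(m_1+\sum_ig_i\mu_i^2)/x_1}.
\end{equation}
For $\theta\in\Sigma$ we have $\sum_if_i\mu_i^2\le Q(\theta)$ and
$\sum_ig_i\mu_i^2\ge Q(\theta)-\kappa L$. Therefore
\begin{equation}\label{expo}
E_\theta e^{(\widetilde Q-Q(\theta))/x_0}\le e^{d/x_0},\qquad
E_\theta e^{(Q(\theta)-\widetilde Q)/x_1}\le e^{(b-d)/x_1}.
\end{equation}

\medskip\noindent\emph{Step 2: upper bounds.}
Take $d=(b+tx_1-tx_0)/2$. By \eqref{expo} and Markov's inequality,
$|\widetilde Q-Q(\theta)|$ exceeds $(b+tx_0+tx_1)/2$ with probability at most
$2e^{-t}$. The infimum over $\pi$ gives the upper bound in \eqref{maint}.

For \eqref{mainp} we use the coordinates $(\kappa,x_0,x_1)$. The admissible set is
convex, because $1/s=x_0x_1/(2x_0+2x_1)$ is concave, so that $q_i/(1/s+q_i)$ is
convex. The function $b$ is also convex. Indeed, the right side of \eqref{psi} is a
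sum of perspectives of convex functions, so it is convex in $(k_i,x_0,x_1)$, and
it is nondecreasing in $k_i\in[0,x_0/2)$. Likewise, $k_i=g_i/(1-2g_i/x_1)$ is
convex in $(g_i,x_1)$ and increasing in $g_i$, and $g_i$ is convex in $\kappa$.

Let $F(x)=px\log(px/(e\Omega_p))$, and minimise $b+F(x_0)+F(x_1)$ over admissible
triples. Increasing $x_j$ preserves admissibility and does not increase $b$, by
\eqref{b}. The function $F$ decreases on $(0,\Omega_p/p]$ and tends to infinity at
infinity. We may therefore restrict each $x_j$ to a compact interval starting at
$\Omega_p/p$, and $\kappa$ to $[\kappa_*(s),a_1^{-2}]$. So there is a minimiser
$\pi$, and $t_j:=F'(x_j)=p\log(px_j/\Omega_p)\ge0$ at this point.

By convexity, $\pi$ also attains the infimum \eqref{omega} for this pair
$(t_0,t_1)$. Since $F(x_j)=t_jx_j-\Omega_pe^{t_j/p}$,
\[
b+F(x_0)+F(x_1)=\omega(t_0,t_1)-\Omega_p(e^{t_0/p}+e^{t_1/p})\le0 .
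\]
Take $d=-F(x_0)$, so that $b-d\le-F(x_1)$. By \eqref{expo} and the inequality
$y_+^p\le(px/e)^pe^{y/x}$, the positive and negative parts of
$\widetilde Q-Q(\theta)$ both have $p$th moment at most $\Omega_p^p$. This is the
upper bound in \eqref{mainp}.

\medskip\noindent\emph{Step 3: the key inequality and a reduction.}
In Steps 3 to 7 we prove the following, with an absolute constant $K_1$. Let
$t_0,t_1\ge1$ and $N\ge t_0+t_1$, and let $z_0,z_1\ge0$ satisfy
$z_0+z_1<(1-1/N)^3\omega(t_0,t_1)$. Then every estimator satisfies
\begin{equation}\label{key}
e^{t_0}\sup_{\theta\in\Sigma}P_\theta\big(\widehat Q-Q(\theta)>z_0\big)
+e^{t_1}\sup_{\theta\in\Sigma}P_\theta\big(Q(\theta)-\widehat Q>z_1\big)\ge N^{-K_1}.
\end{equation}

Write $\omega=\omega(t_0,t_1)$. Replacing $L$ by $L'=L/(1+1/N)$ in \eqref{omega}
multiplies $\omega$ by a factor at least $1-1/N$. If the new value equals
$L'/a_1^2$, we also decrease $\epsilon$, as follows. The substitution
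$q_i\mapsto cq_i$, $s_j\mapsto s_j/c$ preserves admissibility and multiplies every
term of \eqref{omega} except $\kappa L'$ by $c$. Hence $\omega$ is concave, and so
continuous, in $\epsilon^2>0$, and it tends to $0$ with $\epsilon$. We choose the
smaller noise level so that $\omega=(1-1/N)L'/a_1^2$. A lower bound at a smaller
noise level holds at the original one, since a randomised estimator can add noise.

After renaming $L'$ as $L$, it suffices to prove \eqref{key} when
\begin{equation}\label{red}
\omega<L/a_1^2,\qquad z_0+z_1<(1-1/N)\,\omega,
\end{equation}
and the suprema are taken over $\Sigma'=\{\sum_ia_i^2\theta_i^2\le(1+1/N)L\}$.

\medskip\noindent\emph{Step 4: Lagrange multipliers.}
Fix $c\in(\omega,L/a_1^2)$ and consider the admissible triples at which the
objective in \eqref{omega} is at most $c$. They satisfy $s_j\ge2/c$ and
$\kappa a_1^2\le ca_1^2/L<1$. By \eqref{adm} with $i=1$, $s$ is bounded and $\kappa$
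is bounded away from zero. So this set is compact and the infimum is attained at
some $\pi$. Let $I=\{i:g_i>0\}$, which is finite and nonempty. Until the end of
Step~7, sums are over $I$.

The objective is $C^1$ near $\pi$, because $\psi(0)=\psi'(0)=0$. The constraints
with $i\notin I$ hold in a whole neighbourhood of $\pi$, since for them
$\kappa a_i^2\ge1>sq_i/(1+sq_i)$, and $a_i\to\infty$. The other constraints read
$f_i\le q_i$, and $\partial f_i/\partial\kappa<0$ for every $i\in I$. The
Mangasarian--Fromovitz condition therefore holds. By the Karush--Kuhn--Tucker
theorem, there are $u_i\ge0$ with $u_i(f_i-q_i)=0$ such that $\pi$ is a stationary
point of
\[
\kappa L+m_0-m_1+\frac{2t_0}{s_0}+\frac{2t_1}{s_1}+\sum u_i(f_i-q_i).
\]
Put
\[
w_i=\psi'(g_i)=\frac{A_i-B_i}{B_i^2},\qquad v_i=w_i+\frac{A_i^2}{B_i^2}\,u_i .
\]
We differentiate in $\kappa$, $s_0$ and $s_1$. We use
$\partial f_i/\partial g_i=A_i^2/B_i^2$, $\partial f_i/\partial s_j=k_i^2A_i^2$,
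$\partial k_i/\partial s_1=k_i^2$, $s_0k_iA_i=A_i-1$ and $s_1k_iB_i=1-B_i$. The
result is
\begin{align}
L&=\sum a_i^2q_iv_i,\label{k1}\\
2t_0&=\sum\big[A_i-1-\log A_i+(A_i-1)^2u_i\big],\label{k2}\\
2t_1&=\sum\Big[\frac{(1-B_i)^2}{B_i^2}(A_i+A_i^2u_i)-\log B_i-\frac{1-B_i}{B_i}\Big]\nonumber\\
&=\sum\big[B_i-1-\log B_i+(1-B_i)^2v_i\big].\label{k3}
\end{align}
The last equality uses $A_i+A_i^2u_i=B_i+B_i^2v_i$.

\medskip\noindent\emph{Step 5: a common tilted law.}
Define $\theta^0_i=\sqrt{q_iu_i}$ on $I$ and $\theta_i^0=0$ elsewhere. Since
$u_i\le v_i$, \eqref{k1} gives $\theta^0\in\Sigma'$. Moreover,
$Q_0:=Q(\theta^0)=\sum f_iu_i$.

Let $\M$ be the following joint law of $(\mu,X)$, with independent coordinates.
Outside $I$, $\mu_i=0$ and $X_i\sim N(0,1)$. For $i\in I$,
\[
\mu_i\sim N\big(A_i\sqrt{u_i}/B_i,\ w_i\big),\qquad X_i\mid\mu\sim N(B_i\mu_i,\ B_i).
\]
Then $E_\M\mu_i^2=v_i$, and marginally $X_i\sim N(A_i\sqrt{u_i},A_i)$. Put
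$\theta_i=\sqrt{q_i}\mu_i$, $\ell=\sum a_i^2\theta_i^2$ and
\[
\tau_0=\frac{T-m_0-Q_0}{x_0},\qquad\tau_1=\frac{m_1+Q(\theta)-\kappa\ell-T}{x_1}.
\]
Note that $\sum g_i\mu_i^2=Q(\theta)-\kappa\ell$. Completing the square and using
\eqref{lap}, we obtain two descriptions of $\M$:
\begin{itemize}
\item the marginal law of $X$ has density $e^{\tau_0}$ with respect to $P_{\theta^0}$;
\item the law of $X$ given $\mu$ has density $e^{\tau_1}$ with respect to $P_\theta$.
\end{itemize}
By the formula for the Kullback divergence between Gaussian laws,
\eqref{k1}--\eqref{k3} say exactly that
\[
E_\M\ell=L,\qquad E_\M\tau_0=t_0,\qquad E_\M\tau_1=t_1.
\]
Adding the definitions of $x_0\tau_0$ and $x_1\tau_1$ gives the identity
\begin{equation}\label{ident}
Q(\theta)-Q_0=\kappa\ell+(m_0-m_1)+x_0\tau_0+x_1\tau_1 .
\end{equation}
Its right side equals $\omega$ when $(\ell,\tau_0,\tau_1)=(L,t_0,t_1)$.

\medskip\noindent\emph{Step 6: an event of polynomial probability.}
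Let $S=(\ell/L-1,\tau_0-t_0,\tau_1-t_1)$ and $G=\{|S|\le1/N\}$. We show that
$\M(G)\ge N^{-K_2}$. Here and below, $K_2,K_3,K_4$ are absolute constants.

We first bound the variances. Any Gaussian variable $Z$ satisfies
$\Var(Z^2)\le2(EZ^2)^2$, so $\Var(\ell/L)\le2$. For $A\ge1$ we have
$A-1-\log A\ge(A-1)^2/(2A)$. Hence \eqref{k2} gives $A_i\le4t_0+2\le6t_0$ and
\[
\Var\tau_0=\sum(A_i-1)^2\big(\tfrac12+A_iu_i\big)\le2t_0\max_iA_i\le12t_0^2 .
\]
Next write $X_i=B_i\mu_i+\sqrt{B_i}Z_i$, with standard Gaussian $Z_i$ independent
of $\mu$. Then
\[
2\tau_1=\sum\big[-\log B_i-(1-B_i)Z_i^2-2(1-B_i)\sqrt{B_i}\,\mu_iZ_i+(1-B_i)^2\mu_i^2\big],
\]
and the random terms are uncorrelated. For $B\le1$ we have
$B-1-\log B\ge(1-B)^2/2$, so \eqref{k3} gives
\[
\Var\tau_1\le\sum\big[\tfrac12(1-B_i)^2+(1-B_i)^2v_i+\tfrac12(1-B_i)^4v_i^2\big]\le2t_1+2t_1^2 .
\]
Altogether, $E_\M|S|^2\le12N^2$.

Write $S=S'+S''$ with $S'=E_\M(S\mid\mu)$. Both parts have second moment at most
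$12N^2$. The vector $S'$ is centred and affine in the variables $\mu_i^2$. By
Lemma~\ref{ball},
\[
\M\big(|S'|\le1/(2N)\big)\ge N^{-K_3}.
\]
By Markov's inequality, there is a set of values of $\mu$, of probability at least
$N^{-K_3}/2$, on which both $|S'|\le1/(2N)$ and
$E_\M(|S''|^2\mid\mu)\le24N^{2+K_3}$. Given $\mu$, the vector $S''$ is centred and
affine in the variables $X_i^2$. On this set, a second application of
Lemma~\ref{ball} gives $\M(|S''|\le1/(2N)\mid\mu)\ge N^{-K_4}$. Since $N\ge2$, the
bound on $\M(G)$ follows.

\medskip\noindent\emph{Step 7: proof of \eqref{key}.}
On $G$ we have $\theta\in\Sigma'$, $\ell\ge(1-1/N)L$ and
$(1-1/N)t_j\le\tau_j\le t_j+1$. By \eqref{ident} and \eqref{red}, it follows that
$Q(\theta)-Q_0>z_0+z_1$ on $G$. Let $H=\{\widehat Q>Q_0+z_0\}$. The first
description of $\M$ gives
\[
P_{\theta^0}(\widehat Q-Q_0>z_0)=E_\M\big[e^{-\tau_0}1_H\big]\ge e^{-t_0-1}\M(G\cap H).
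\]
The second gives
\begin{align*}
\sup_{\theta\in\Sigma'}P_\theta(Q(\theta)-\widehat Q>z_1)
&\ge E_\M\big[e^{-\tau_1}1\{\theta\in\Sigma',\ Q(\theta)-\widehat Q>z_1\}\big]\\
&\ge e^{-t_1-1}\M(G\setminus H).
\end{align*}
So the left side of \eqref{key} is at least $\M(G)/e$, which proves \eqref{key}.

\medskip\noindent\emph{Step 8: lower bounds.}
For \eqref{maint}, let $N=2t$ and $t'=t-K_1\log N-2$. If $t'<1$, the claimed bound
is nonpositive for $K$ large enough. Otherwise we apply \eqref{key} with
$t_0=t_1=t'$ and $z_0=z_1=z$. Whenever $2z<(1-1/N)^3\omega(t',t')$,
\[
\sup_{\theta\in\Sigma}P_\theta(|\widehat Q-Q(\theta)|>z)\ge\tfrac12e^{2-t}>2e^{-t}.
\]
It remains to use $\omega(t',t')\ge(t'/t)\,\omega(t,t)$.

For \eqref{mainp}, restricting the supremum that defines $\Omega_p$ to
$t_0,t_1\ge1$ costs at most a factor $e^{1/p}$. If $m=\max(t_0,t_1)\ge12p^2$, the
ratio in that supremum is at most $me^{-m/p}\omega(1,1)\le\omega(1,1)/6$, which is
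less than its value at $(1,1)$. So we may assume $1\le t_j\le12p^2$. Take
$N=24p^2$ and $z_j=ze^{t_j/p}$, where
\[
0<z<(1-1/N)^3\,\frac{\omega(t_0,t_1)}{e^{t_0/p}+e^{t_1/p}}.
\]
Markov's inequality and \eqref{key} give $2(\R_p/z)^p\ge N^{-K_1}$. Hence
\[
\R_p\ge(1-1/N)^3\,(2eN^{K_1})^{-1/p}\,\Omega_p\ge(2p)^{-K/p}\,\Omega_p
\]
for an absolute constant $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
(i) Let $W=(\epsilon^4t)^{-1/(4\alpha+4\gamma+1)}$, which tends to infinity, and
write $\kappa=(yW)^{-2\alpha}$. By Riemann sums, $W^{2\alpha}$ times the objective
in $\rho_1(t)$ converges, locally uniformly in $y>0$, to
\[
H_0(y)=\tfrac L2\,y^{-2\alpha}+2\big(Jy^{4\gamma+1}\big)^{1/2}.
\]
Both terms of the objective are monotone in $y$. The first is large for small $y$
and the second for large $y$, so the minimisation can be restricted to a fixed
compact interval. Thus
\[
\rho_1(t)\sim W^{-2\alpha}\min H_0
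=\Big(\frac L{2(1-\nu)}\Big)^{1-\nu}\Big(\frac{2\epsilon^2\sqrt{tJ}}\nu\Big)^{\nu}=\varphi_1(t).
\]

For $\rho_2$, put $\lambda=s\epsilon^2$. If $\alpha\ge\gamma$, then
$\kappa_*(s)=\lambda/(1+\lambda)$. If $\alpha<\gamma$, the substitution
$y=\lambda i^{2\gamma}$ gives, as $\lambda\to0$,
\[
\kappa_*(s)\sim\lambda^\zeta\max_{y>0}\frac{y^{1-\zeta}}{1+y}
=\zeta^\zeta(1-\zeta)^{1-\zeta}\lambda^\zeta .
\]
The last expression is thus an equivalent of $\kappa_*(s)$ in both cases. Since
$\epsilon^2t\to0$ and $\kappa_*(s)\ge\lambda/(1+\lambda)$, near-minimisers have
$\lambda\to0$. Minimising
$\frac L2\zeta^\zeta(1-\zeta)^{1-\zeta}\lambda^\zeta+4t\epsilon^2/\lambda$ gives
$\rho_2(t)\sim\varphi_2(t)$.

The ratio $\varphi_2(t)/\varphi_1(t)$ is a constant multiple of
$(t/t_\epsilon)^{\nu_2-\nu_1}$, and $\nu_2>\nu_1$. The claim on $\D_t$ now follows
from \eqref{maint} and \eqref{sand}.

For the moments, let $U_j=\sup_{y\ge0}e^{-y}\rho_j(yp)$. By \eqref{sand} and the
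convexity of $x\mapsto e^{x^2/p}$,
\[
\max(U_1,U_2)\le\Omega_p\le U_1+U_2 .
\]
The functions $y\mapsto\rho_j(yp)/\varphi_j(p)$ are nondecreasing and converge
pointwise to $y^{\nu_j}$, hence uniformly on bounded intervals. By concavity they
are eventually at most $2y$ for all $y\ge1$. Therefore
$U_j\sim(\nu_j/e)^{\nu_j}\varphi_j(p)=\varphi_j(\nu_jp/e)$, and \eqref{mainp}
applies.

\medskip
(ii) Consider the estimator of \cite{BM} with an added constant,
\[
\overline Q=\sum_ig_i(X_i^2-1)+\kappa L/2 .
\]
On $\Sigma$, its bias is at most $\kappa L/2$ in absolute value. Its variance is
$2\sum_ig_i^2+4\sum_ig_i^2\mu_i^2$, which is at most $2\sum_ig_i^2+V(\theta)$. With
$g^*=\max_ig_i$, the Gaussian Laplace transform gives
\[
\log E_\theta e^{y(\overline Q-E_\theta\overline Q)}\le\frac{y^2\Var_\theta\overline Q}{2(1-2|y|g^*)}
\qquad\text{for }2|y|g^*<1 .
\]
By Bernstein's argument, as in Laurent and Massart~\cite{LM},
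$|\overline Q-E_\theta\overline Q|$ exceeds $(2t\Var_\theta\overline Q)^{1/2}+2tg^*$
with probability at most $2e^{-t}$. Consequently, for all sequences and all
$\kappa>0$,
\begin{equation}\label{second}
\D_t^{(2)}\le\frac{\kappa L}2+2\Big(t\sum_ig_i^2\Big)^{1/2}+2tg^*,\qquad
\R^{(2)}\le\frac{\kappa^2L^2}4+2\sum_ig_i^2 .
\end{equation}

The assumption of (ii) means that $t=o(W)$. Since
$\varphi_1(t)\asymp W^{-2\alpha}=\epsilon^2\sqrt t\,W^{2\gamma+1/2}$, it implies
\begin{equation}\label{negl}
t\epsilon^2W^{2\gamma}=o(\varphi_1(t)).
\end{equation}
The upper bound follows from \eqref{second} with $\kappa=(yW)^{-2\alpha}$, where
$y$ minimises $H_0$.

For the lower bound, fix a small $\eta>0$ and keep only the signals supported on
$\eta W\le i\le W/\eta$. They satisfy $Q(\theta)=O(\varphi_1(t))$, so
$tV(\theta)=o(\varphi_1(t)^2)$ uniformly, by \eqref{negl}. The other coordinates are
pure noise and amount to a randomisation. Applying \eqref{maint} and \eqref{sand} to
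this finite model, we get
\[
\D_t^{(2)}\ge(1-o(1))\,\rho_1^\eta(t)-o(\varphi_1(t)),
\]
where $\rho_1^\eta$ is $\rho_1$ with the sum restricted to these indices. The
rescaled objective now converges to
\[
H_\eta(y)=\tfrac L2\,y^{-2\alpha}
+2\Big(\int_\eta^{1/\eta}x^{4\gamma}\big(1-(x/y)^{2\alpha}\big)_+^2\,dx\Big)^{1/2}.
\]
As in (i), monotonicity confines the minimisation to a compact interval that does
not depend on small $\eta$. On it, $H_\eta\to H_0$ uniformly as $\eta\to0$. This
proves (ii).

\medskip
(iii) Now take $\kappa=n^{-2\alpha}$ with $n\to\infty$. The second bound in
\eqref{second} is equivalent to $L^2n^{-4\alpha}/4+2J\epsilon^4n^{4\gamma+1}$. The
minimum of this expression is $4^{\nu-1}C(\alpha,\gamma,L)\epsilon^{4\nu}$, reached
at $n\asymp\epsilon^{-4/(4\alpha+4\gamma+1)}$. The full quadratic risk of
$\overline Q$ contains the additional term
\[
4\sum_ig_i^2\mu_i^2\le4L\epsilon^2\max(1,n^{2\gamma-2\alpha}),
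\]
which is $o(\epsilon^{4\nu})$ when $\alpha<\gamma+1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{super}]
Take $\kappa=\epsilon^2$. Then $g_i=0$ for $i\ge W$, so
$2\sum_ig_i^2\le v_\epsilon(1+o(1))$ and $g^*\le\epsilon^2W^{2\gamma}$. Also
$\kappa^2=o(v_\epsilon)$. Both second order upper bounds follow from
\eqref{second}, and we also get $\rho_1(t)=o(\epsilon\sqrt t)$. Next,
$\kappa_*(s)\sim s\epsilon^2\max_i(\sigma_i/a_i)^2$ as $s\epsilon^2\to0$. As in the
previous proof, this gives $\rho_2(t)\sim\epsilon\sqrt{8Lt}\max_i(\sigma_i/a_i)$,
and the claim on $\D_t$ follows.

For the second order lower bounds, fix $\eta\in(0,1)$. Let
$n=\lfloor(1-\eta)W\rfloor$ and $\bar q=(\sum_{i\le n}q_i^2)^{1/2}$. Then
\[
2\bar q^2\sim(1-\eta)^{4\gamma+1}v_\epsilon,\qquad q_n/\bar q=O(W^{-1/2}),\qquad
a_n^2\le\epsilon^{-2(1-\eta)^r}.
\]
In particular, for small $\epsilon$, $\Sigma$ contains every signal supported on
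$\{1,\dots,n\}$ with $Q(\theta)\le W\bar q$.

Suppose that $t=o(W)$. Apply \eqref{maint} and \eqref{sand} to the ball
$\sum_{i\le n}\theta_i^2\le4\bar q\sqrt t$. For this ball $\rho_1(t)=2\bar q\sqrt t$,
and on it $tV(\theta)\le16t^{3/2}q_n\bar q=o(t\bar q^2)$. Hence
$\D_t^{(2)}\ge2\bar q\sqrt t\,(1-o(1))$. Now let $\eta\to0$.

For $\R^{(2)}$, put $c_i=q_i/\bar q$ and fix $M>0$. For $y\in[0,M]$, let
$\mu_i=\pm\sqrt{yc_i}$ for $i\le n$, with independent fair signs, and let $\mu_i=0$
otherwise. Then $Q(\theta)=y\bar q$ and $V(\theta)\le4Mq_n\bar q=o(\bar q^2)$. The
equal mixture of $N(\sqrt v,1)$ and $N(-\sqrt v,1)$ has, with respect to $v$, the
score
\[
\frac{x\tanh(x\sqrt v)}{2\sqrt v}-\frac12 .
\]
This score is bounded by $(1+x^2)/2$ and tends to $(x^2-1)/2$ as $v\to0$. So the
Fisher information tends to $1/2$. As $\sum_ic_i^2=1$ and $\max_ic_i\to0$, the
information about $y$ tends to $1/2$ uniformly on $[0,M]$. Give $y$ a smooth prior
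density that vanishes at $0$ and $M$ and has information $O(M^{-2})$. By the van
Trees inequality~\cite{GL}, the Bayes quadratic risk for $y$ is at least the
inverse of the sum of the prior information and the mean Fisher information. Thus
\[
\R^{(2)}\ge\frac{\bar q^2}{1/2+O(M^{-2})+o(1)}-o(\bar q^2).
\]
Let $\epsilon\to0$, then $M\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{severe}]
The lower bound follows from \eqref{maint} and \eqref{sand}. For the upper bound,
let $s>0$ and $\eta=t^{-1/3}$, and take $s_0=s_1=s/2$ and
$\kappa=(1+\eta)\kappa_*(s)$. If $g_i>0$, then $(1+\eta)sq_i/(1+sq_i)<1$, that is,
$sq_i<1/\eta$. Since $\psi(g_i)\le sf_i^2/2\le sq_i^2/2$, summing a geometric series
gives
\[
\sum_i\psi(g_i)\le\frac1{2s\eta^2(1-\lambda^{-4})}=\frac{8t}s\cdot\frac{\eta}{16(1-\lambda^{-4})}.
\]
Hence $\omega(t,t)\le(1+O(\eta))(\kappa_*(s)L+8t/s)$. It remains to take the
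infimum over $s$.
\end{proof}

\section{Appendix}

\begin{lemma}\label{lsand}
Inequality \eqref{sand} holds for all $t_0,t_1\ge0$.
\end{lemma}

\begin{proof}
For given $s$, the infimum of $2t_0/s_0+2t_1/s_1$ is $8t/s$. By \eqref{b},
\[
sg_i^2/2\le\psi(g_i)\le sf_i^2/2 .
\]
Moreover, $2\rho_1(t)$ is the infimum of $\kappa L+\frac s2\sum_ig_i^2+8t/s$ over
all $\kappa,s>0$. These facts and \eqref{adm} give the lower bound.

For the upper bound, take any $\kappa',s',s''>0$, and put
\[
g_i'=q_i(1-\kappa'a_i^2)_+,\qquad\kappa=\kappa'+\kappa_*(s''),\qquad\frac1s=\frac1{s'}+\frac1{s''}.
\]
Then \eqref{adm} holds, because $\kappa_*$ is increasing. If $g_i>0$, then
\[
g_i'-g_i=\kappa_*(s'')a_i^2q_i\ge\frac{sq_i^2}{1+sq_i}\ge\frac{sg_i'^2}{1+sg_i'} .
\]
So $g_i\le g_i'/(1+sg_i')$, which means $f_i\le g_i'$. It follows that
\[
\omega(t_0,t_1)\le\Big(\kappa'L+\frac{s'}2\sum_ig_i'^2+\frac{8t}{s'}\Big)
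+\Big(\kappa_*(s'')L+\frac{8t}{s''}\Big).
\]
The two brackets can be minimised separately.
\end{proof}

\begin{lemma}\label{ball}
There is an absolute constant $K_0$ with the following property. Let
$G_1,\dots,G_n$ be independent Gaussian variables with arbitrary means and
variances, let $c_i\in\mathbb R^3$, and let $S=\sum_ic_i(G_i^2-EG_i^2)$. If
$E|S|^2\le1$, then
\[
P(|S|\le\eta)\ge\eta^{K_0}\qquad\text{for }0<\eta\le1/2 .
\]
\end{lemma}

\begin{proof}
Below, $c$ and $C$ denote positive absolute constants. After dropping degenerate
terms and rescaling, $S=\sum_ic_i\chi_i$ with $\sum_i|c_i|^2\le1$. Each $\chi_i$ has
the form $\chi=\Pi(Z)$, where $Z$ is standard Gaussian and
\[
\Pi(z)=a(z^2-1)+a'z,\qquad a,a'\ge0,\qquad2a^2+a'^2=1 .
\]
These variables have mean zero, variance one and uniformly bounded fourth moments.
We need two further properties. First,
\begin{equation}\label{cf}
|Ee^{iy\chi}|^{-4}=(1+4a^2y^2)\exp\Big(\frac{2a'^2y^2}{1+4a^2y^2}\Big)\ge1+2y^2 .
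\end{equation}
Second, $\Pi(-1/2)\le-1/2$, $\Pi(2)\ge2$ and $|\Pi'|\le3$ on $[-1/2,2]$. So the
density of $\chi$ is at least $c$ on $[-1/2,1/2]$. Hence, for an absolute
$c_0\in(0,1)$,
\begin{equation}\label{minor}
\text{law}(\chi)\ \ge\ c_0\,\text{law}(U-U'),
\end{equation}
where $U$ and $U'$ are independent and uniform on $[-1/4,1/4]$.

\medskip\noindent\emph{A local limit bound.}
We claim that there is an absolute $\delta\in(0,1/8]$ such that, if
$\sum_ie_ie_i^{\top}=I_3$ and $|e_i|^2\le\delta$ for all $i$, then the density of
$\sum_ie_i\chi_i$ is at least $c$ on the unit ball. Indeed, the numbers
$\langle e_i,y\rangle^2$ are at most $|y|^2/8$ and sum to $|y|^2$. By \eqref{cf} and
the concavity of the logarithm, the characteristic function of the sum is bounded
in modulus by $(1+|y|^2/4)^{-2}$, which is integrable on $\mathbb R^3$. Along any
sequence of such sums with $\max_i|e_i|\to0$, Lyapunov's theorem shows that the
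characteristic functions converge to $e^{-|y|^2/2}$. By dominated convergence and
Fourier inversion, the densities converge uniformly to the standard Gaussian
density. The claim follows.

\medskip\noindent\emph{Removal of a few terms.}
For a set of indices $\Lambda$, put
$\Gamma_\Lambda=\eta^2I_3+\sum_{i\in\Lambda}c_ic_i^{\top}$. Start with all indices.
As long as some $i\in\Lambda$ satisfies $c_i^{\top}\Gamma_\Lambda^{-1}c_i>\delta$,
remove it from $\Lambda$. Each removal multiplies $\det\Gamma_\Lambda$ by
$1-c_i^{\top}\Gamma_\Lambda^{-1}c_i<1-\delta$, while
$\eta^6\le\det\Gamma_\Lambda\le8$ throughout. So at most $C\log(1/\eta)$ indices are
removed. Write $S=S_1+S_2$, where $S_1$ is the sum over the removed indices and
$S_2$ is the sum over the final set $\Lambda$.

Let $R=\sum_{i\notin\Lambda}c_iU_i$, with independent copies $U_i$ of $U$, and let
$R'$ be an independent copy of $R$. By Chebyshev's inequality,
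$P(|R|\le1)\ge1/2$. Partition the unit ball into at most $C\eta^{-3}$ cells of
diameter at most $\eta$. By the Cauchy--Schwarz inequality, $R$ and $R'$ fall in
the same cell with probability at least $c\eta^3$. By \eqref{minor},
\[
P(|S_1|\le\eta)\ge c_0^{\,C\log(1/\eta)}\,c\eta^3 .
\]

Finally, let $Z\sim N(0,I_3)$ be independent of $S_2$. Split each coordinate of $Z$
into many small independent Gaussian terms, which correspond to $a=0$. The local
limit bound then applies to $\Gamma_\Lambda^{-1/2}(S_2+\eta Z)$. Since
$\|\Gamma_\Lambda\|\le2$, it gives $P(|S_2+\eta Z|\le2\eta)\ge c\eta^3$. Also
$P(|Z|>\eta^{-1/3})=o(\eta^3)$. So, for $\eta$ below an absolute constant,
\[
P\big(|S_2|\le2\eta+\eta^{2/3}\big)\ge c\eta^3/2 .
\]
As $S_1$ and $S_2$ are independent, $P(|S|\le\sqrt\eta)\ge\eta^C$ for all $\eta$
below an absolute constant. Replacing $\eta$ by $\eta^2$ proves the lemma for small
$\eta$. The remaining values follow by monotonicity, after increasing $K_0$.
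\end{proof}

\end{document}
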